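# Forgetting-Factor Regret With One Function Value per Round

Claude

*Autonomous unpublished manuscript*

***Abstract*—The forgetting-factor regret of online convex optimization is known to vanish under vanishing drift if each loss can be differentiated or evaluated several times. We ask what is possible when only the exact loss of the point played is observed. We prove that no algorithm, randomized or not, then tracks all sequences with vanishing drift, even for scalar quadratics. We also determine the cost of tracking up to a tolerance $\epsilon$. For smooth, strongly convex losses with interior minimizers and a forgetting factor $\rho$ close to one, the best coefficient of the discounted drift has order $(\ln(1/\epsilon)/\ln\ln(1/\epsilon))^{\log_2(1/\rho)}$. It is attained by a random search with a self-tuning radius. At $\rho=1$, the same analysis shows that the minimax dynamic regret in dimension $d$, with horizon $T$ and variation budget $V$, has order $\min\{T,V(d+\ln\ln(3T/V))\}$.**

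***Index Terms*—Bandit feedback, dynamic regret, forgetting-factor regret, lower bounds, online convex optimization.**

## I. Introduction

In online convex optimization, an algorithm selects points $x_t$ in a convex set $X\subset\mathbb R^d$ and pays $f_t(x_t)$. Let $x_t^*$ minimize $f_t$, and write $\mathrm{gap}_t=f_t(x_t)-f_t(x_t^*)$. To measure how well the current minimizer is tracked, Liu, Zhao, and Yin [1] introduced the forgetting-factor regret

$$\mathrm{regret}_T^F=\sum_{t=1}^T\rho^{T-t}\,\mathrm{gap}_t,\qquad 0<\rho<1. \tag{1}$$

It tends to zero exactly when $\mathrm{gap}_t$ does. For $\rho=1$, the sum is the dynamic regret $\mathrm{regret}_T^D$. The drift of the problem is described by

$$F_t=\sup_{x\in X}|f_{t+1}(x)-f_t(x)|,\qquad \theta_t=\|x_{t+1}^*-x_t^*\|.$$

A central finding of [1] is that $F_t\to0$ and $\theta_t\to0$ suffice for $\mathrm{regret}_T^F\to0$, with no knowledge of the rate of decay. Gradients are not needed: [1, Th. 3] uses $2d$ values of each loss, which is two values when $d=1$. The approach is extended to games in [2].

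A plant that changes while it is operated supplies only one value of each loss, namely $f_t(x_t)$. Does vanishing drift still permit tracking? For deterministic algorithms the answer is easy.

*Example:* Let $X=[-1,1]$, and suppose that a deterministic algorithm plays $\bar x_t\to0$ when every loss is $x^2/2$. The losses

$$f_t(x)=x^2/2-(x-\bar x_t)/2 \tag{2}$$

produce the same observations, and hence the same plays. They satisfy $F_t\to0$ and $\theta_t=0$, but their minimizer is $1/2$.

Randomization defeats this example, since losses fixed in advance cannot cancel a random probe. A randomized algorithm can also enlarge its probes whenever it sees something unexpected. We show that it fails nevertheless, although by a very small margin. To measure the margin, consider guarantees of the form

$$\mathbb E[\mathrm{regret}_T^F]\le\Gamma V_T^\rho+\epsilon\quad\text{for all }T,\qquad V_T^\rho=\rho^T+\sum_{t=1}^{T-1}\rho^{T-t}F_t. \tag{3}$$

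We call $\Gamma$ the *gain* and $\epsilon$ the *tolerance*. In the corresponding bounds of [1, Ths. 1 and 3], the coefficient of the drift is independent of the tolerance.

One-point feedback has been studied extensively since [3]. Under a budget $\sum_tF_t\le V$, the dynamic regret for smooth, strongly convex losses and noisy observations is analyzed in [4], [5], and [6]. Its optimal order is $d^{2/3}V^{1/3}T^{2/3}$, up to logarithms [6]. That lower bound relies on observation noise, and we know of no sharp rate for exact values. Differences of consecutive observations are used in [7], where the static regret bounds are polynomial in $T$. The gradient-variation bounds on dynamic regret in [8] and [9] use two values per round. Extremum seeking can track certain moving optima perfectly [10], but it measures the loss in continuous time.

Our contributions are as follows.

1) For every $p>1$, no one-point algorithm tracks all quadratic sequences with $\sum_tF_t^p\le1$. The exponent is sharp, since a single algorithm tracks almost surely whenever $\sum_tF_t<\infty$. Any known rate of decay of $F_t$, however slow, also suffices.

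2) For $\rho$ close to one, the smallest gain in (3) is

$$\Theta\left(\left(\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\right)^{\log_2(1/\rho)}\right),\qquad\epsilon\to0. \tag{4}$$

Deterministic algorithms need a gain of order at least $\epsilon^{-1/2}$.

3) With exact values, the minimax dynamic regret is

$$\Theta\big(\min\{T,\;V(d+\ln\ln(3T/V))\}\big). \tag{5}$$

Thus the factor $T^{2/3}$ of the noisy model becomes $\ln\ln T$, and this factor cannot be removed.

Several ingredients have precedents. Keeping a random trial point when it is better is classical [11], [12]. A difference step of the order of the square root of the noise is standard [13], and dither amplitudes have been tied to gradient estimates [14]. Repeated squaring of a step gives $\ln\ln T$ regret in posted pricing [15]. The first step in the proof of Theorem 1 adapts the locking-sequence argument of inductive inference [16].

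Section II proves the lower bounds and analyzes the algorithm. Section III shows that randomization and interior minimizers are both needed. Section IV concludes, and the Appendix contains two elementary lemmas.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball, $v$ is a fixed unit vector, and $a_+=\max\{a,0\}$.

## II. Performance Analysis Under One-Point Feedback

*Definition 1:* A *one-point algorithm* chooses $x_t\in X$ as a measurable function of a random seed and the values $y_i=f_i(x_i)$, $i<t$. The losses are fixed before the seed is drawn.

We use the following conditions, with known constants $D,\sigma,L_S,r>0$.

A1) $X$ is compact and convex, with diameter at most $D$.

A2) Each $f_t$ is $\sigma$-strongly convex and has an $L_S$-Lipschitz gradient on $X$.

A3) $x_t^*+r\mathbb B\subset X$ for all $t$.

The lower bounds need only $X=\mathbb B$ and the class

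$$\mathcal Q=\{q-\langle a,\cdot\rangle+b:\ \|a\|\le1/2,\ |b|\le1\},\qquad q(x)=\|x\|^2/2.$$

On this class, $x_t^*=a_t$, $\mathrm{gap}_t=\|x_t-a_t\|^2/2$, and

$$F_t=\|a_{t+1}-a_t\|+|b_{t+1}-b_t|\ge\theta_t.$$

Adding $\theta_t$ to $F_t$ in (3) would therefore change the lower bounds by at most a factor of two.

### A. Vanishing Drift Does Not Ensure Tracking

*Theorem 1:* Let $d\ge1$ and $p>1$. For every one-point algorithm, there is a sequence in $\mathcal Q$ with $\sum_t\theta_t^p\le\sum_tF_t^p\le1$ on which $\mathrm{gap}_t$ does not converge to zero in probability. Consequently, neither does $\mathrm{regret}_T^F$, for any $\rho$.

The idea is that a successful algorithm must answer a tiny offset in the observed values with a small probe. A larger offset, still tiny, hides the outcome of that probe. Repeating this keeps the algorithm uninformed while the minimizer moves away.

To make this precise, fix an algorithm, losses $f_1,\dots,f_n$, amplitudes $b_1,\dots,b_m>0$, and vectors $a_1,\dots,a_m$ of norm at most $1/2$. Let the $\xi_j$ be uniform on $[-b_j,b_j]$, independent of each other and of the seed. Consider the two continuations

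$$\mathbb P_0:\ f_{n+j}=q+\xi_j,\qquad\quad \mathbb P_1:\ f_{n+j}=q-\langle a_j,\cdot\rangle+\xi_j, \tag{6}$$

for $j=1,\dots,m$. Under $\mathbb P_0$, the point $x_{n+j}$ depends only on the seed and $\xi_1,\dots,\xi_{j-1}$.

*Lemma 1:* Let $E_j=\{\|x_{n+j}\|\le b_j/(2m)\}$. If $\mathbb P_0(E_j^c)\le1/(4m)$ for all $j$, then $\mathbb P_1(E_1\cap\dots\cap E_m)\ge1/2$.

*Proof:* Run both experiments with the same seed. As long as their observations agree, they play the same point. If this point satisfies $E_j$, the next observations are uniform on intervals of length $2b_j$ whose centers differ by at most $b_j/(4m)$. They can be coupled to disagree with probability at most $1/(8m)$. Hence, with probability at least $1-1/4-1/8$, all $E_j$ occur and the two runs agree throughout. ∎

*Proof of Theorem 1:* Suppose that $\|x_t-x_t^*\|\to0$ in probability on every sequence in $\mathcal Q$ with $\sum_tF_t^p\le1$. For a finite sequence $\pi$ in $\mathcal Q$, let $J(\pi)$ be the sum of $F_t^p$ over its consecutive pairs. Call $\pi$ *$(\beta,\eta)$-safe* if $J(\pi)<\beta$ and every proper finite extension with $J<\beta$ satisfies

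$$\mathbb P(\|x_t-x_t^*\|>\eta)\le\eta \tag{7}$$

at its last round $t$.

If $J(\pi)<\beta\le1$ and $\eta>0$, then $\pi$ has a $(\beta,\eta)$-safe extension. Otherwise we could extend it repeatedly, keeping $J<\beta$ and violating (7) each time. The resulting infinite sequence would contradict our supposition.

Take a $(1,1/8)$-safe sequence $\pi_*$, and put $\delta=1-J(\pi_*)$. Since $p>1$, there is $m\ge2$ with $m(3/m)^p<\delta/2$. Set $\pi_{m+1}=\pi_*$, $\beta_m=1-\delta/2$, and $b_m=1/m$. For $j=m,\dots,1$, let $\pi_j$ be a $(\beta_j,b_j/(2m))$-safe extension of $\pi_{j+1}$, and then choose $\beta_{j-1}$ and $b_{j-1}$ so that

$$J(\pi_j)<\beta_{j-1}<\beta_j,\qquad 0<b_{j-1}\le b_j,\qquad m(2b_{j-1})^p\le\beta_j-\beta_{j-1}.$$

Finally, extend $\pi_1$ to a sequence $\pi_0$ that ends with $q$ and has $J(\pi_0)<\beta_0$. This is possible because linear interpolation in $k$ steps adds at most $k(2/k)^p$ to $J$. Use $\pi_0$ as the prefix in (6), with $a_j=jv/(2m)$.

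Fix $j$ and a realization of $\xi_1,\dots,\xi_{j-1}$. Append $q+\xi_1,\dots,q+\xi_{j-1}$ to $\pi_0$, and repeat the last loss once. The result extends $\pi_j$, its last minimizer is zero, and it has

$$J<\beta_0+m(2b_{j-1})^p\le\beta_j.$$

Applying the safety of $\pi_j$ and averaging gives $\mathbb P_0(E_j^c)\le b_j/(2m)\le1/(4m)$.

By Lemma 1, $\|x_{n+m}\|\le1/8$ with $\mathbb P_1$-probability at least $1/2$. On this event, the distance to the minimizer $v/2$ is at least $3/8$. However, every loss sequence arising under $\mathbb P_1$ extends $\pi_*$ and has $J<\beta_m+m(3/m)^p<1$. The safety of $\pi_*$ bounds the probability of that event by $1/8$, a contradiction. ∎

### B. Lower Bounds on the Gain and the Dynamic Regret

From now on, $\gamma=\log_2(1/\rho)$.

*Theorem 2:*

a) For each $\rho\in(0,1)$, there is $c_\rho>0$ such that, for all sufficiently small $\epsilon$, any one-point algorithm satisfying (3) on $\mathcal Q$ has

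$$\Gamma\ge c_\rho\left(\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\right)^{\gamma}.$$

b) There is a universal $c_1>0$ with the following property. For $4\le V\le T$ and any one-point algorithm, which may know $T$ and $V$, some sequence in $\mathcal Q$ with $\sum_{t<T}F_t\le V$ gives

$$\mathbb E[\mathrm{regret}_T^D]\ge c_1\min\{T,\;V(d+\ln\ln(3T/V))\}.$$

Both parts rest on the same mechanism. An offset of size $b$ justifies a probe of size about $\sqrt b$, which an offset of size about $\sqrt b$ then hides. Starting from $\epsilon$, this can go on for roughly $\log_2\ln(1/\epsilon)$ rounds.

*Lemma 2:* Let $m\ge2$, $N\ge1$, and $\epsilon\in(0,1)$. In (6), take $a_j=v/2$ and

$$b_j=16m^3N\epsilon^{2^{-j}},\qquad j=0,\dots,m. \tag{8}$$

If $b_m\le1$ and $\mathbb E_0\|x_{n+j}\|^2\le Nb_{j-1}$ for $j=1,\dots,m$, then $\mathbb E_1[\mathrm{gap}_{n+j}]\ge1/64$ for all these $j$.

*Proof:* Since $b_j^2=16m^3Nb_{j-1}$, Markov's inequality gives $\mathbb P_0(E_j^c)\le1/(4m)$. On $E_j$ we have $\|x_{n+j}\|\le1/4$, so the gap under $\mathbb P_1$ is at least $1/32$. Apply Lemma 1. ∎

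*Proof of Theorem 2:* Write $\mathcal L=\ln(1/\epsilon)$.

a) The claimed bound tends to infinity and is $o(\mathcal L^\gamma)$, so it suffices to treat $1\le\Gamma\le\mathcal L^\gamma$. Use (8) with

$$m=\left\lfloor\log_2\frac{\mathcal L}{(2\gamma+1)\ln\mathcal L}\right\rfloor,\qquad N=4\Gamma m.$$

Then $\epsilon^{2^{-m}}\le\mathcal L^{-2\gamma-1}$, and hence $\Gamma mb_m\le64m^5/\mathcal L\to0$. Let the prefix consist of $n$ copies of $q$, where $\Gamma\rho^n\le\epsilon$.

Append $q+\xi_1,\dots,q+\xi_{j-1}$, repeat the last loss once, and apply (3) to each realization. This gives

$$\tfrac12\mathbb E_0\|x_{n+j}\|^2\le2\epsilon+2\Gamma(j-1)b_{j-1}\le2\Gamma mb_{j-1}.$$

Thus Lemma 2 applies. Using (3) under $\mathbb P_1$ at time $n+m$, we obtain

$$1/64\le2\epsilon+\Gamma\rho^m/2+2\Gamma mb_m.$$

For small $\epsilon$ it follows that $\Gamma\ge\rho^{-m}/64=2^{\gamma m}/64$, which proves a).

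b) First suppose that $\epsilon=V/T$ is below a sufficiently small universal constant. Use (8) with $m=\lfloor\frac12\log_2\mathcal L\rfloor$ and $N=m^3$. Then $2mb_m\le32m^7e^{-\sqrt{\mathcal L}}\le1$. Form $k=\lfloor T/(m+1)\rfloor$ blocks of $m+1$ rounds, and use $q$ in any leftover rounds. Put

$$\mu=\frac V{16k}\le m\epsilon,\qquad \mu_j=\frac{\mu}{m^2b_j}\le\frac1{16m^7}.$$

Draw the blocks independently as follows.

- With probability $\mu$, use the $\mathbb P_1$ continuation, followed by $q$.
- With probability $\mu_j$, for $1\le j<m$, use the *decoy of depth $j$*: the losses $q+\xi_1,\dots,q+\xi_j$, followed by copies of $q$.
- With the remaining probability, which exceeds $\mu_0$, use only $q$. This is the decoy of depth zero.

Condition on the earlier losses. If $\mathbb E_0\|x_{n+j}\|^2>m^3b_{j-1}$ for some $j$, the decoy of depth $j-1$ contributes at least $\mu_{j-1}m^3b_{j-1}/2=\mu m/2$ to the expected regret. Otherwise, by Lemma 2, the $\mathbb P_1$ continuation contributes at least $\mu m/64$.

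The variation of a block is at most $2$, and its mean is at most $2\mu+\sum_{j=1}^{m-1}2mb_j\mu_j\le4\mu$. Use $q$ forever after the first block at whose end the accumulated variation exceeds $V/2$. The total variation is then at most $V/2+2\le V$. By Markov's inequality, each block is reached with probability at least $1/2$. The expected regret is therefore at least

$$k\mu m/128=Vm/2048. \tag{9}$$

For the term in $d$, let $V/T$ be arbitrary and use blocks of length $\lceil d/2\rceil$. In each block take $q-\langle a,\cdot\rangle$, with a fresh $a$ uniform on the sphere of radius $1/2$. Stop changing $a$ after $\lfloor V\rfloor$ changes, each of which costs at most one.

Fix the seed and the earlier blocks. After $i<d/2$ rounds of a block, the algorithm knows at most the coordinates of $a$ in $i$ adaptively chosen orthonormal directions. By rotation invariance, the remaining component $a^\perp$ is conditionally uniform on a sphere in their orthogonal complement. It has conditional mean zero, and

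$$\mathbb E\|a^\perp\|^2=\frac14\prod_{l=0}^{i-1}\Big(1-\frac1{d-l}\Big)=\frac{d-i}{4d}\ge\frac18.$$

Hence the next expected gap is at least $1/16$, and the expected regret is at least $\min\{T,dV\}/32$.

This bound alone proves b) when $T/V$ is bounded by a constant. Otherwise we combine it with (9). In both constructions, some realization of the losses is at least as bad as the average. ∎

### C. Random Search With a Self-Tuning Radius

Let $Z=\{z:z+r\mathbb B\subset X\}$ and $\kappa=(1+4D^2/r^2)L_S/\sigma$. By Lemma A1, after adding a known penalty and rescaling, we may assume that $D=1$, that $\nabla f_t$ is $1$-Lipschitz, and that the following hold. First, for $x\in X$ and $h=f_t(x)-f_t(x_t^*)$,

$$h\le1/2,\qquad 2h/\kappa\le\|\nabla f_t(x)\|^2\le2\kappa h. \tag{10}$$

Second,

$$f_t(z)\le f_t(x)\quad\text{whenever }z\in Z\text{ and }\operatorname{dist}(x,Z)>r/2. \tag{11}$$

Set $c=1/(400\kappa)$ and $B=65\kappa\sqrt d$. Note that $c\le r/2$. The constants are not optimized.

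---

**Algorithm 1:** Random Search With a Self-Tuning Radius.

**Initialization:** A number $A\ge e^4$, a nonincreasing sequence $\epsilon_t\in(0,1]$, and a point $z_0\in Z$. Play $x_1=z_0$. Set the center $z=z_0$ and the radius $s=c$.

**For each stage,** starting at the next round $t$:

1. Draw $u$ uniformly from $\mathbb B$, play $x_t=z+su$, and let $\Delta=|y_t-y_{t-1}|$.
2. Compute
$$\hat s=\min\{c\Delta/s,\ \sqrt{A\Delta}\},\qquad s^+=\min\Big\{c,\ \max\big\{s/2,\ \hat s,\ c\sqrt{\epsilon_t/d}\big\}\Big\}. \tag{12}$$
3. If $s^+\ge Bs$ (*short stage*), set $z^+=z$.
4. Otherwise (*long stage*), play $x_{t+1}=z$. Set $z^+=x_t$ if $y_t<y_{t+1}$, and $z^+=z$ if not. If $\operatorname{dist}(z^+,Z)>r/2$, replace $z^+$ by $z_0$. Play $x_{t+2}=z^+$.
5. Replace $(z,s)$ by $(z^+,s^+)$.

**end**

---

The square root in (12) lets the radius grow as fast as Section II-B allows. The term $c\Delta/s$ keeps it from overshooting the scale of the gradient. Short stages ensure that each enlargement takes one round, which is needed for the exact exponent in (4).

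All plays are feasible, since $\operatorname{dist}(z,Z)\le r/2$ and $s\le r/2$. At the start of every stage,

$$\|x_{t-1}-z\|\le s/B,\qquad c\sqrt{\epsilon_t/d}\le s\le c. \tag{13}$$

Define $w(\lambda)=(\lambda^\gamma-1)/\gamma$ for $\rho<1$, and $w(\lambda)=\ln\lambda$ for $\rho=1$.

*Theorem 3:* Assume A1)–A3). There are $c_0,C>0$, depending only on $D,\sigma,L_S,r$, such that Algorithm 1 satisfies, for all $\rho\in[1-c_0/d,1]$ and all $T$,

$$\mathbb E[\mathrm{regret}_T^F]\le C\Lambda_TV_T^\rho+C\sum_{t=1}^T\rho^{T-t}\epsilon_t,\qquad \Lambda_T=dA+w\Big(3+\frac{2\ln(1/\epsilon_T)}{\ln A}\Big). \tag{14}$$

The proof uses a potential that charges the gap at the center for the number of rounds the radius needs to catch up with it. Consider a stage starting at round $t$, and condition on the past. Define

$$h=f_t(z)-f_t(x_t^*),\qquad \tau(h)=c\sqrt{\frac h{8\kappa d}},\qquad \ell(h,s)=\Big(\ln\frac{\tau(h)}s\Big)_+,$$

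with $\ell(0,s)=0$. Here $\tau=\tau(h)$ is the target radius, and $\ell=\ell(h,s)$ measures how far $s$ lags behind it. Put $\ell^+=\ell(h,s^+)$, with the same $h$, and

$$\lambda(\ell)=\min\{1+\ell,\ 3+4\ell/\ln A\}.$$

The function $\lambda$ is increasing and $1$-Lipschitz. Let $I=(f_t(z)-f_t(x_t))_+$ in a long stage and $I=0$ in a short stage.

*Lemma 3:* Conditionally on the past, the following hold.

a) $\mathbb E(s^+)^2\le s^2/2+48\kappa c^2h/d+2AF_{t-1}+\epsilon_t/d$.

b) $\ell^+\le\ell+1$. If $\ell\ge2$, then $\mathbb E\lambda(\ell^+)\le\lambda(\ell)/2$ and $\mathbb P(\text{long})\le B^2e^{-\ell}$.

c) If $\ell<2$, then $h\le8\kappa ds^2+512\kappa dc^{-2}(F_{t-1}+\mathbb EI)$.

*Proof:* Put $G=\|\nabla f_t(z)\|/\sqrt d$, and write $\langle\nabla f_t(z),u\rangle=G\zeta$, with $\zeta$ as in Lemma A2. By (10), convexity, and smoothness,

$$4\tau\le cG\le4\kappa\tau,\qquad 0\le f_t(x_t)-f_t(z)-sG\zeta\le s^2/2. \tag{15}$$

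By (13), $|f_t(x_{t-1})-f_t(z)|\le sG+s^2/2$. Hence

$$\Delta\le s(G|\zeta|+G+s)+F_{t-1}. \tag{16}$$

The value $y_{t-1}$ is fixed before $u$ is drawn, and $\zeta$ has density at most $1/2$. So for $h>0$ and $\eta\ge0$, (15) gives

$$\mathbb P(\Delta\le\eta)\le\frac{\eta+s^2}{sG}\le\frac{c\eta+s^2}{4s\tau}. \tag{17}$$

This bound holds whatever the drift.

a) If $F_{t-1}\ge\Delta/2$, then $\hat s^2\le2AF_{t-1}$. Otherwise (16) gives $\hat s\le2c(G|\zeta|+G+s)$. Since $12c^2\le1/4$, in both cases

$$(s^+)^2\le s^2/2+12c^2G^2(\zeta^2+1)+2AF_{t-1}+\epsilon_t/d. \tag{18}$$

Now use $\mathbb E\zeta^2\le1$ and $G^2\le2\kappa h/d$.

b) The first claim follows from $s^+\ge s/2$. Let $\ell\ge2$, so that $s=\tau e^{-\ell}$. Put

$$Y=\frac{c\Delta}{s\tau},\qquad U=\min\{\ell+1,\ (\ln(1/Y))_+\}.$$

Since $\tau\le c\le1$, (12) gives $s^+\ge\min\{\tau,\tau Y,\sqrt{As\tau Y}\}$. Together with $\ell^+\le\ell+1$, this implies

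$$\ell^+\le\tfrac12(\ell-\ln A)_++U.$$

By (17), $\mathbb P(U>\eta)\le(e^{-\eta}+e^{-\ell})/4$. Integrating over $[0,\ell+1]$ gives

$$\mathbb EU\le\big(1+(\ell+1)e^{-\ell}\big)/4\le1/2.$$

Moreover,

$$\lambda\big(\tfrac12(\ell-\ln A)_+\big)\le(\lambda(\ell)-1)/2.$$

For $2\le\ell\le\ln A$, this holds because the left side is $1$ and $\lambda(\ell)\ge3$. For $\ell>\ln A$, it holds separately for each of the two affine functions defining $\lambda$. As $\lambda$ is increasing and $1$-Lipschitz, we obtain $\mathbb E\lambda(\ell^+)\le\lambda(\ell)/2$.

The bound on $\mathbb P(\text{long})$ is trivial if $Bs>\tau$. Otherwise $Bs\le c$, and $\Delta\ge B^2s^2/c$ forces a short stage. By (17), the complementary event has probability at most $(B^2+1)s/(4\tau)\le B^2e^{-\ell}$.

c) Here $s>\tau/8$. If $s>G/4$, then $h\le\kappa dG^2/2\le8\kappa ds^2$. If $F_{t-1}>s^2$, then $h=8\kappa d\tau^2/c^2\le512\kappa dc^{-2}F_{t-1}$.

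In the remaining case, $s\le G/4$ and $F_{t-1}\le s^2$. By (15), (16), and $|\zeta|\le\sqrt d$,

$$\hat s\le2c\sqrt d\,G+2cs\le64\kappa\sqrt d\,s+2cs<Bs.$$

In view of (13), the stage is long for every $u$. Lemma A2 and (15) then give

$$\mathbb EI\ge\frac{sG}4-\frac{s^2}2\ge\frac{sG}8\ge\frac{\tau^2}{16c}=\frac{ch}{128\kappa d}.$$

This proves c). ∎

*Proof of Theorem 3:* Fix $T$. We may set $f_t=f_T$ and $\epsilon_t=\epsilon_T$ for $t>T$, since this does not affect the first $T$ plays. Below, $C$ may change from line to line. Put

$$K_1=3072\kappa d/c^2,\qquad K_2=200\kappa d,\qquad \beta=\rho^{-3}-1.$$

Choose $c_0$ so small that $\beta(K_1+B^2)\le1/4$ on the stated range of $\rho$. This is possible because $(K_1+B^2)/d$ depends only on $\kappa$. In particular, $\beta\le1/2$ and $\gamma\le1$.

Thus $w$ is concave, and $W=w\circ\lambda$ is increasing and $1$-Lipschitz, with $W(0)=0$. Define

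$$\Phi(h,s)=h\big(K_1+W(\ell(h,s))\big)+K_2s^2.$$

For $h\in[0,1/2]$ and every radius that occurs, $\ell(h,s)\le\frac12\ln(1/\epsilon_T)$. The slope of $\Phi$ in $h$ therefore lies between $K_1$ and $C\Lambda_T$.

Let $\nu\in\{1,3\}$ be the length of the stage, let $h^+$ be the value of $h$ at the next stage, and put $H_t=F_{t-1}+F_t+F_{t+1}+F_{t+2}$. Since $|y_{t+1}-f_t(z)|\le F_t$ in a long stage, step 4 and (11) give $f_t(z^+)\le f_t(z)-I+F_t$. The same holds trivially in a short stage. Passing from $f_i$ to $f_{i+1}$ changes the gap at any point by at most $2F_i$. Hence

$$h^+\le h-I+3H_t,\qquad \Phi(h^+,s^+)\le\Phi(h,s^+)-K_1I+C\Lambda_TH_t. \tag{19}$$

Next, we claim that

$$\mathbb E[\rho^{-\nu}W(\ell^+)]\le W(\ell)-\ln2+\beta B^2+6\cdot\mathbf 1_{\{\ell<2\}}. \tag{20}$$

If $\ell<2$, the left side is at most $3(1+\beta)\le4.5$, and the claim holds. If $\ell\ge2$, Jensen's inequality and Lemma 3b) give

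$$\rho^{-1}\mathbb EW(\ell^+)\le\rho^{-1}w(\lambda(\ell)/2)=W(\ell)-\frac{2^\gamma-1}\gamma\le W(\ell)-\ln2,$$

where the fraction is read as $\ln2$ when $\gamma=0$. Long stages add at most $\beta(\ell+1)B^2e^{-\ell}\le\beta B^2$. This proves (20).

By Lemma 3a) and 3c), respectively,

$$(1+\beta)K_2\,\mathbb E(s^+)^2\le\tfrac34K_2s^2+0.09h+C(dAF_{t-1}+\epsilon_t),$$

$$6h\,\mathbf 1_{\{\ell<2\}}\le48\kappa ds^2+K_1(F_{t-1}+\mathbb EI).$$

Combine these bounds with (19) and (20), using $1\le\rho^{-\nu}\le1+\beta$. The terms in $\mathbb EI$ cancel. After subtracting $\Phi(h,s)$, the coefficient of $h$ is at most $\beta(K_1+B^2)+0.09-\ln2<-1/4$. The coefficient of $s^2$ is at most $48\kappa d-K_2/4<-1$. Therefore

$$\mathbb E[\rho^{-\nu}\Phi(h^+,s^+)]\le\Phi(h,s)-h/4-s^2+C(\Lambda_TH_t+\epsilon_t). \tag{21}$$

Let stage $k$ start at round $t_k$ with values $h_k,s_k$. Multiply (21) by $\rho^{T-t_k}\mathbf 1_{\{t_k\le T\}}$, which is determined by the past. Take expectations and sum over $k$. Since $\Phi\ge0$ and $\Phi(h_1,s_1)\le Cd$, the sum telescopes to

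$$\mathbb E\sum_{k:\,t_k\le T}\rho^{T-t_k}(h_k+s_k^2)\le C\Lambda_TV_T^\rho+C\sum_{t=1}^T\rho^{T-t}\epsilon_t. \tag{22}$$

By (10) and smoothness, the probe of a stage has gap at most $(1+\kappa)h+s^2$. Each other play of the stage has gap at most $h+3H_t$. The weights within a stage differ by a factor of at most $3/2$, and the first round contributes at most $\rho^{T-1}/2$. Thus (22) implies (14). ∎

### D. Optimal Rates and Conditions for Tracking

*Theorem 4:* Assume A1)–A3). For the lower bounds in a) and b), assume also that the class of losses contains $\mathcal Q$.

a) For fixed $d$ and $\rho\in[1-c_0/d,1)$, the smallest gain in (3) has the order (4).

b) For $4\le V\le T$, the minimax expected dynamic regret under $\sum_{t<T}F_t\le V$ has the order (5), with constants independent of $d$, $T$, and $V$.

c) With $A=e^4$ and $\epsilon_t=t^{-2}$, Algorithm 1 satisfies, for all $T$,

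$$\mathbb E[\mathrm{regret}_T^D]\le C\big(d+\ln\ln(3T)\big)\Big(1+\sum_{t<T}F_t\Big).$$

If $\sum_tF_t<\infty$, then also $\mathrm{regret}_T^F\to0$ almost surely, for every $\rho<1$.

d) For any given sequence $\bar F_t\to0$, Algorithm 1 can be tuned so that $\mathbb E[\mathrm{regret}_T^F]\to0$ for every $\rho<1$, whenever $F_t\le\bar F_t$ for all $t$.

*Proof:* The lower bounds are Theorem 2.

a) In (14), take $\epsilon_t\equiv(1-\rho)\epsilon/C$ and $A=\max\{e^4,(\ln(1/\epsilon))^{\gamma/2}\}$. Then $\ln A$ has order $\ln\ln(1/\epsilon)$, and $\Lambda_T$ has the order (4).

b) Take $\rho=1$, $A=e^4$, and $\epsilon_t\equiv V/T$ in (14). The bound $CT$ holds because the gaps are bounded.

c) The inequality is (14) with $\rho=1$. Suppose that $\sum_tF_t<\infty$. By (19), $h_k$ converges on every sample path to some $h_\infty\ge0$. Since $t_k\le3k$, (22) with $\rho=1$ gives $\mathbb E\sum_{k\le n}h_k=O(\ln\ln n)$. Fatou's lemma, applied to the averages, shows that $h_\infty=0$ almost surely. Then (18) and $\zeta^2\le d$ give $s_k\to0$. The bounds on the gaps following (22) yield $\mathrm{gap}_t\to0$ almost surely.

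d) Fix $\rho_0\in[1-c_0/d,1)$. From $\bar F_t$ one can compute a positive nonincreasing sequence $\bar V_T\to0$ with $V_T^{\rho_0}\le\bar V_T$. Take $A=e^4$ and $\epsilon_t=\min\{1,\bar V_t\}$. Then $\Lambda_T\bar V_T\to0$, so (14) gives $\mathbb E[\mathrm{gap}_T]\to0$. The claim follows for every $\rho<1$. ∎

*Remark 1:* Theorem 1 and Theorem 4d) together locate the obstruction. One value per round is enough for drift that decays arbitrarily slowly, but no single algorithm handles all rates of decay. With the $2d$ values used in [1, Th. 3], a single algorithm does.

*Remark 2:* The exponent in (4) comes from a delay. A jump of the minimizer can be hidden for $m\approx\log_2(\mathcal L/\ln\mathcal L)$ rounds, where $\mathcal L=\ln(1/\epsilon)$. By then $V_T^\rho$ has discounted the jump by $\rho^m$, while the gap is still of constant size. The gain must supply the factor $\rho^{-m}$.

## III. Examples

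*Example 1 (Randomization is needed):* Suppose that a deterministic algorithm satisfies (3) on $\mathcal Q$, with $\rho<1$ and $\epsilon\le1/128$. Its plays $\bar x_t$ on the constant sequence $q$ satisfy $\limsup_t\|\bar x_t\|\le\sqrt{2\epsilon}\le1/8$. As in (2), it makes the same plays on

$$f_t(x)=q(x)-\langle v,x-\bar x_t\rangle/2.$$

For this sequence, $\limsup_tF_t\le\sqrt{2\epsilon}$ and $\liminf_t\mathrm{gap}_t\ge9/128$. Hence (3) forces

$$\Gamma\ge\frac{1-\rho}{16\sqrt{2\epsilon}}.$$

*Example 2 (Condition A3 is needed):* Let $X=[0,1]$, and replace $q$ by $x^2/2+x/4$, whose minimizer is the boundary point $0$. The proof of Lemma 1 is unchanged. Repeat the block construction of Theorem 2b), with $\epsilon=V/T$ small, $a_j=1/2$, and

$$m=\lfloor\mathcal L/(10\ln\mathcal L)\rfloor,\qquad b_j=(8m^5)^{j+1}\epsilon.$$

Again $2mb_m\le1$. Now $\mu_j\le1/(8m^6)$, so the block probabilities and the variation estimates remain valid.

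In a decoy, the gap at $x$ is at least $x/4$. If $\mathbb E_0x_{n+j}>m^3b_{j-1}$ for some $j$, the block therefore contributes at least $\mu m/4$. Otherwise, Markov's inequality verifies the hypothesis of Lemma 1. The minimizer under $\mathbb P_1$ is $1/4$, and $x_{n+j}\le1/8$ on $E_j$, so the block contributes at least $\mu m/256$. The dynamic regret is thus

$$\Omega\left(\frac{V\ln(T/V)}{\ln\ln(T/V)}\right),$$

which exceeds (5) as $T/V\to\infty$.

## IV. Concluding Remarks

With one function value per round, vanishing drift no longer guarantees vanishing forgetting-factor regret. Tracking is restored by summable drift or by a known rate of decay. Without such information, the optimal gain grows as in (4), and the minimax dynamic regret is (5).

Two questions remain open. The lower bound in (4) holds for all $\rho\in(0,1)$, but we have matched it only for $\rho\ge1-c_0/d$, with a small constant $c_0$. Also, Example 2 shows that boundary minimizers are strictly harder, and we have no matching upper bound for that case.

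## Appendix

*Lemma A1:* Under A1)–A3), the normalization at the start of Section II-C changes (14) only by factors depending on $D,\sigma,L_S,r$.

*Proof:* The set $Z$ is compact and convex, and it contains every $x_t^*$. Add $2L_SD^2r^{-2}\operatorname{dist}(x,Z)^2$ to every loss. The algorithm can compute this convex penalty itself. It leaves $x_t^*$ and $F_t$ unchanged and can only increase the gaps. The new gradients are Lipschitz with constant $L_S(1+4D^2/r^2)$.

Since $\nabla f_t(x_t^*)=0$, the gap on $Z$ is at most $L_SD^2/2$. The penalty exceeds this amount when $\operatorname{dist}(x,Z)>r/2$, which gives (11).

Now rescale the variable and the values so that $D=1$ and the gradients are $1$-Lipschitz, and write $r$ for the rescaled margin. The losses become $1/\kappa$-strongly convex. Smoothness gives $h\le1/2$, and strong convexity gives $2h/\kappa\le\|\nabla f_t(x)\|^2$. Finally, $\|\nabla f_t(x)\|^2\le\|x-x_t^*\|^2\le2\kappa h$. ∎

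*Lemma A2:* Let $u$ be uniform on $\mathbb B$, and let $\zeta=\sqrt d\langle v,u\rangle$ for any unit vector $v$. Then $|\zeta|\le\sqrt d$, $\mathbb E\zeta^2\le1$, the density of $\zeta$ is at most $1/2$, and $\mathbb E(-\zeta)_+\ge1/4$.

*Proof:* The first bound is clear, and $\mathbb E\zeta^2=\mathbb E\|u\|^2\le1$. The density of $\langle v,u\rangle$ is at most $\omega_{d-1}/\omega_d$, where $\omega_d$ is the volume of the unit ball in $\mathbb R^d$. This ratio is $1/2$ for $d=1$. For $d\ge2$, log-convexity of the gamma function bounds it by $\sqrt{(d+1)/(2\pi)}\le\sqrt d/2$. Hence $\mathbb P(|\zeta|\le\eta)\le\eta$, so $\mathbb E|\zeta|\ge1/2$. Symmetry gives the last claim. ∎
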